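# Lower Limits of Universal Denoising for Typical Markov Sources

Claude

*Autonomous unpublished manuscript*

*denoising, universal algorithms, hidden Markov processes, Rissanen-type lower bounds, Blackwell measure*

## Abstract

Rissanen's theorem gives the price of universal compression at almost every source in a class. The known lower bounds for discrete universal denoising, of order $n^{-1/2}$, hold only in the worst case. We determine the price of universal denoising at almost every positively correlated binary Markov source, for every invertible binary channel without zero entries and every non-trivial loss function. If the optimal denoiser for the source has a finite window, the regret is exponentially small. Otherwise it is $n^{-1-\mathcal E+o(1)}$, where
$$\mathcal E=\min\{D(Q)/\chi(Q):\ 2h(Q)\ge\chi(Q)\}.$$
Here $Q$ ranges over stationary processes, $h$ is the entropy rate, $D$ is the divergence rate from the noisy process, and $\chi$ is the rate at which the optimal filter forgets. A linear-time denoiser attains this exponent, and no denoiser improves on it outside a set of sources of vanishing measure.

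Furthermore, the rate has a phase transition. For sources that need an infinite window, it is of order exactly $1/n$ when the entropy rate of the noisy process exceeds half its forgetting rate, and polynomially smaller when it falls short. For slowly switching sources on a binary symmetric channel, the transition is at crossover probability $0.183$, approximately.

## 1 Introduction

A universal denoiser estimates the input of a known channel from its output without knowing how the input was generated. The DUDE [1] does so asymptotically as well as a denoiser that knows the source. Viswanathan and Ordentlich [2] studied how fast the excess loss, or regret, can vanish. They proved worst-case lower bounds of order $n^{-1/2}$, for individual sequences and for *i.i.d.* sources. Hence the $1/n$ rate available on certain continuous channels [3] is not uniformly available on discrete ones.

They also observed that their individual-sequence bounds cannot be made to hold for most inputs, in the way that Rissanen's bound [4] does for compression. A sliding window rule makes finitely many decisions, and for a typical input none of them is in doubt. This leaves open what universality costs at a typical source.

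In this paper we answer that question for positively correlated binary Markov sources. Their optimal denoiser may depend on infinitely many symbols, and we show that a Rissanen-type bound then does hold. Its exponent varies with the source, in contrast to compression, and we find it exactly. In one regime the regret is governed by typical noisy contexts and has order $1/n$. In the other it is governed by atypical contexts, and the exponent is given by a formula of sphere-packing type.

Rates of order $1/n$ are known for predicting fully observed Markov sources [5] and for denoising *i.i.d.* sources under logarithmic loss [6]. It is also well known that plug-in rules converge quickly when the posterior is seldom near the decision threshold [7]. Such margin conditions are usually assumed, whereas our task is to compute the margin exponent. The posterior is built from two copies of Blackwell's filter [8], whose law is often fractal. Its support was used in [9] to decide when symbol-by-symbol denoising is optimal, and its singularity and absolute continuity were studied in [10, 11].

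The closest mathematical work is that of Algom, Rodriguez Hertz and Wang [12], who prove absolute continuity of convolutions with a nonlinear self-conformal factor; see also [13] for sums of Cantor sets. Our Lemma 6 is a statement of the same kind for hidden Markov weights, and its proof uses ideas of Dolgopyat [14] and Kaufman [15]. Denoising requires more than absolute continuity. We need the mass near one prescribed threshold, including when the law is singular. The one deep result we use without proof is a dimension theorem of Usuki [16], which builds on [17, 18, 19] and is stated in Appendix I.

Section 2 fixes notation. Section 3 states the main result and reduces it to estimates on small margins. These are proved in Sections 4 and 5. Section 6 discusses the scope of the result, and the appendices contain two technical lemmas and a calculation.

## 2 Notation

Let $\mathcal A=\{0,1\}$. A *word* is a finite, possibly empty, or one-sided infinite string over $\mathcal A$. We write $|w|$ for length, $uv$ for concatenation, $w_i^j=(w_i,\dots,w_j)$ and $w^k=w_1^k$. For a process $Q$, the probability that it begins with $w$ is $Q(w)$. Logarithms are natural, and Leb is Lebesgue measure.

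The memoryless channel has a $2\times2$ invertible transition matrix $\mathbf\Pi$ with positive entries. The loss satisfies $\Lambda(0,1)>\Lambda(0,0)$ and $\Lambda(1,0)>\Lambda(1,1)$. Up to relabeling the reconstruction symbols, this excludes only losses for which a constant answer is always optimal. Put
$$K_a=\ln\frac{\mathbf\Pi(1,a)}{\mathbf\Pi(0,a)},\qquad c_\Lambda=\ln\frac{\Lambda(0,1)-\Lambda(0,0)}{\Lambda(1,0)-\Lambda(1,1)}.$$
The numbers $K_0$ and $K_1$ have opposite signs.

The clean sequence $X^n$ is a stationary Markov chain that leaves state $a$ with probability $p_a$. Its parameter $\theta=(p_0,p_1)$ lies in
$$\Theta=\{p_0>0,\ p_1>0,\ p_0+p_1<1\}.$$
The noisy sequence is $Z^n$. Its law $P_\theta$ is invariant under time reversal. For a denoiser $\hat X^n:\mathcal A^n\to\mathcal A^n$, let $L_{\hat X^n}=\frac1n\sum_i\Lambda(X_i,\hat X^n(Z^n)[i])$. The *regret at* $\theta$ is
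$$R(\hat X^n,\theta)=E_\theta[L_{\hat X^n}]-\min_{\tilde X^n}E_\theta[L_{\tilde X^n}].$$
This is the stochastic regret of [2], before maximizing over sources.

The constants $c,C>0$ and $\gamma\in(0,1)$ may change from line to line. They are uniform on compact subsets of $\Theta$, except in statements about a single $\theta$. We write $x\asymp y$ for $cy\le x\le Cy$.

A process is *regular* if it is obtained by passing a stationary binary Markov chain, of any finite order and with positive transition probabilities, through a memoryless binary channel with positive entries. A regular process $Q$ is ergodic, and $P_\theta$ is regular. Summing over the hidden sequence gives
$$Q(uv)\asymp Q(u)Q(v),\qquad |\nabla_\theta\ln P_\theta(w)|\le C|w|. \tag{1}$$

## 3 Main Result

The main result is that, for almost every source, the best possible regret is either exponentially small or $n^{-1-\mathcal E(\theta)+o(1)}$. We describe the optimal denoiser in subsection 3.1, state the theorem in subsection 3.2, and reduce it to margin estimates in subsection 3.3.

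### 3.1 Bayes Response for Markov Sources

The coordinates
$$b=\ln\frac{1-p_1}{1-p_0},\qquad t=\sqrt{\frac{p_0p_1}{(1-p_0)(1-p_1)}}$$
identify $\Theta$ analytically with $\mathbb R\times(0,1)$. Define
$$A(y)=\ln\frac{t+e^y}{1+te^y},\qquad f_a(x)=A(x+b+K_a),\qquad f_w=f_{w_1}\circ\dots\circ f_{w_{|w|}},\qquad\lambda(w)=f_w'(0).$$
The maps $f_a$ take values in $\mathcal I=[\ln t,-\ln t]$. Let $\xi_0$ be the fixed point of $x\mapsto A(x+b)$. Set $\xi(w)=f_w(\xi_0)$ for finite $w$, and $\xi(y)=\lim_k\xi(y^k)$ for infinite $y$. The *margin* of a symbol $a$ with left and right contexts $u,v$, both read outwards, is
$$m_\theta(u,a,v)=b+K_a+\xi(u)+\xi(v)-c_\Lambda .$$
Let $M_i$ be the margin of $Z_i$ within $Z^n$. Let $M$ be the margin of $Z_0$ within the doubly infinite noisy process.

The probability of a clean sequence $x^n$ is proportional to $e^{b\sum_ix_i+\xi_0(x_1+x_n)}\,t^{\#\{i:\,x_i\ne x_{i+1}\}}$. Summing out the clean symbols from both ends shows that $M_i+c_\Lambda$ is the posterior log-odds of $X_i=1$. The Bayes response is therefore $1(M_i>0)$. Since margins are bounded,
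$$R(\hat X^n,\theta)\asymp\frac1n\sum_{i=1}^nE_\theta\Big[|M_i|\,1\big(\hat X^n(Z^n)[i]\ne1(M_i>0)\big)\Big]. \tag{2}$$

**Lemma 1.** The following hold uniformly over words.

(a) On $\mathcal I$ we have $c\le f_a'\le\gamma$, and $\ln f_w'$ is $C$-Lipschitz. Moreover $\lambda(uv)\asymp\lambda(u)\lambda(v)$, $|\xi(wu)-\xi(wv)|\le C\lambda(w)$, and $|\nabla_\theta\ln\lambda(w)|\le C|w|$.

(b) The function $\xi(w)$ is analytic in $\theta$, with bounded derivatives of each order. If $w$ and $w'$ share $k$ initial symbols, then $\xi(w)-\xi(w')$ and each of its derivatives are $O(\gamma^k)$.

(c) $1\le\partial_b m_\theta(u,a,v)\le C$.

**Proof** We have $A'(y)=(1-t^2)/(1+t^2+2t\cosh y)$, which lies in $(0,\frac{1-t}{1+t}]$. As in [20], the maps $f_a$ still contract a small complex neighborhood of $\mathcal I$ into itself after a small complex perturbation of $\theta$. This and Cauchy's estimates give (b). The chain rule then gives (a). Finally, $f_a(x)$ increases with $x$ and $b$, and $\xi_0$ increases with $b$, which gives (c). □

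By (c), for fixed $t$ the margin has a unique zero $b^*(u,a,v)$ in $b$. Also, for compact $U\subset\Theta$,
$$\operatorname{Leb}\{\theta\in U:|m_\theta(u,a,v)|\le r\}\le Cr. \tag{3}$$
For $r\le1/2$, the *$r$-prefix* of an infinite word is its shortest prefix with $\lambda\le r$. It has $\lambda\asymp r$ and length $\asymp\ln(1/r)$.

The *tie set* is the closed set
$$\mathcal T=\{\theta:\ m_\theta(y,a,y')=0\text{ for some }a\text{ and some infinite }y,y'\}.$$
Its members play the part of the loss-neutral distributions of [2].

Up to a null set, $\mathcal T$ consists of the sources for which no sliding window denoiser is optimal on the doubly infinite process. Indeed, off $\mathcal T$, compactness shows that a bounded window determines the sign of the margin. Conversely, suppose that $\theta\in\mathcal T$ and a sliding window denoiser is optimal. Then $0$ is an extreme value of the margin on a cylinder. It is therefore attained at eventually constant words, which confines $\theta$ to countably many null sets.

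**Example 1.** Let $\mathcal H$ be the interval between the fixed points of $f_0$ and $f_1$. It contains $\xi_0$, and both maps send it into itself. If its length is at least $|K_1-K_0|$, then $f_0(\mathcal H)\cup f_1(\mathcal H)=\mathcal H$, so every point of $\mathcal H$ is $\xi(y)$ for some infinite $y$. Otherwise the two images are disjoint.

As $\theta\to0$ we have $b\to0$, $t\to0$ and $A(y)\to y$, so $\mathcal H$ expands to the whole line. Hence all sufficiently slowly switching sources belong to $\mathcal T$. □

### 3.2 The Exponent

For a stationary process $Q$ with entropy rate $h(Q)$, put
$$D_\theta(Q)=\lim_k\frac1kE_Q\ln\frac{Q(Y^k)}{P_\theta(Y^k)},\qquad\chi_\theta(Q)=-\lim_k\frac1kE_Q\ln\lambda(Y^k).$$
Thus $\chi_\theta(Q)\asymp1$ is the rate at which the filter forgets when it is driven by $Q$.

By Lemma 1, $\ln\lambda(y^k)$ and $\ln P_\theta(y^k)$ are within $O(1)$ of Birkhoff sums of the Hölder functions $\ln f_{y_1}'(\xi(y_2^\infty))$ and $\ln P_\theta(y_1|y_2^\infty)$. These depend analytically on $\theta$. We use the following standard consequences [21].

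- The functionals $\chi_\theta$ and $h+D_\theta$ are affine and weakly continuous. The functional $h$ is affine and upper semicontinuous.
- $D_\theta(Q)=0$ only for $Q=P_\theta$.
- The following *pressure* is real analytic in $(\theta,q,s)$ and satisfies the variational principle:
$$\Psi_\theta(q,s)\stackrel{\rm def}=\lim_k\frac1k\ln\sum_{|w|=k}P_\theta(w)^q\lambda(w)^s=\max_Q\big[(1-q)h(Q)-qD_\theta(Q)-s\chi_\theta(Q)\big]. \tag{4}$$

Define, with $\min\emptyset=\infty$,
$$\mathcal E(\theta)\stackrel{\rm def}=\min\left\{\frac{D_\theta(Q)}{\chi_\theta(Q)}:\ Q\text{ stationary},\ 2h(Q)\ge\chi_\theta(Q)\right\}.$$
Then $\mathcal E(\theta)=0$ if and only if $2h(P_\theta)\ge\chi_\theta(P_\theta)$.

The *plug-in denoiser* $\hat X^n_{\rm pl}$ is the Bayes denoiser for the following estimate $\hat\theta$. Let $\hat\pi$ be the matrix of empirical frequencies of adjacent pairs in $Z^n$. Normalize the rows of $\mathbf\Pi^{-T}\hat\pi\,\mathbf\Pi^{-1}$ and take the off-diagonal entries. If this does not give a point of $\Theta$, take $\hat\theta=(\frac14,\frac14)$. The whole denoiser uses $O(n)$ arithmetic operations.

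**Theorem 2.** For almost every $\theta\in\Theta$:

(a) If $\theta\notin\mathcal T$, then $R(\hat X^n_{\rm pl},\theta)$ decays exponentially in $n$.

(b) If $\theta\in\mathcal T$, then $\mathcal E(\theta)<\infty$, $R(\hat X^n_{\rm pl},\theta)=O(1/n)$, and
$$R(\hat X^n_{\rm pl},\theta)\le n^{-1-\mathcal E(\theta)+o(1)}.$$

Conversely, for every sequence $\{\hat X^n\}$ of denoisers:

(c) For every $\epsilon>0$,
$$\operatorname{Leb}\{\theta\in\mathcal T:\ R(\hat X^n,\theta)\le n^{-1-\mathcal E(\theta)-\epsilon}\}\to0.$$

(d) For every sequence $\epsilon_n\to0$,
$$\operatorname{Leb}\{\theta\in\mathcal T:\ 2h(P_\theta)>\chi_\theta(P_\theta),\ R(\hat X^n,\theta)\le\epsilon_n/n\}\to0.$$

The intuition is as follows. At resolution $r$ there are about $r^{-2h(Q)/\chi(Q)}$ two-sided contexts of type $Q$, and their total probability is about $r^{2D(Q)/\chi(Q)}$. Their margins can come within $r$ of a typical point only if there are at least $1/r$ of them. A fraction $r$ of them then do so. At $r=n^{-1/2}$ these contexts cannot be decided reliably, and each error costs about $r$.

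**Example 2.** Consider the binary symmetric channel with crossover probability $\delta<1/2$. Let $\mathbf T$ be the transition matrix of the source. Up to a change of coordinate, $f_w$ is the projective action of $\prod_i\mathbf T\operatorname{diag}(\mathbf\Pi(0,w_i),\mathbf\Pi(1,w_i))$. The entries of this product are $\asymp P_\theta(w)$, and $\lambda(w)$ is comparable to its determinant divided by its squared norm. Hence
$$\chi_\theta(Q)=-\ln[(1-p_0-p_1)\delta(1-\delta)]-2h(Q)-2D_\theta(Q). \tag{5}$$
So $\mathcal E(\theta)=0$ if and only if $4h(P_\theta)\ge-\ln[(1-p_0-p_1)\delta(1-\delta)]$.

Now let $\theta\to0$, so that $\theta\in\mathcal T$ by Example 1. Write $h_2$ and $d_2$ for binary entropy and divergence. Then $h(P_\theta)\to h_2(\delta)$. The equation $4h_2(\delta)=-\ln[\delta(1-\delta)]$ has a unique root $\delta_c\approx0.183$ in $(0,\frac12)$.

For $\delta>\delta_c$, almost all slowly switching sources therefore have optimal regret of order $1/n$. For $\delta<\delta_c$, Appendix III shows that
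$$\lim_{\theta\to0}\mathcal E(\theta)=\frac{d_2(\delta'\|\delta)}{2h_2(\delta')},\quad\text{where }\delta'\in(\delta,\tfrac12)\text{ solves }2h_2(\delta')=(1-2\delta')\ln\frac{1-\delta}\delta. \tag{6}$$
The limiting rate is about $n^{-1.08}$ for $\delta=0.1$ and about $n^{-1.77}$ for $\delta=0.01$. □

### 3.3 From Margins to Regret

Theorem 2 rests on the following theorem, proved in Sections 4 and 5.

**Theorem 3.** For almost every $\theta$, as $r\to0$:

(i) $P_\theta(|M|\le r)=O(r)$.

(ii) If $\theta\in\mathcal T$, then some $Q$ has $2h(Q)>\chi_\theta(Q)$, and $\sup_{n,i}P_\theta(|M_i|\le r)\le r^{1+2\mathcal E(\theta)-o(1)}$.

(iii) If $\theta\notin\mathcal T$, then $|M_i|\ge c$ for all large $n$, all $i$ and all noisy sequences.

(iv) If $\theta\in\mathcal T$, then $P_\theta(r\le M\le10r)\ge r^{1+2\mathcal E(\theta)+o(1)}$. If also $2h(P_\theta)>\chi_\theta(P_\theta)$, this probability is at least $cr$.

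We also need a two-point bound in the manner of [2, Section 7]. In this subsection $N=\lceil\ln^2n\rceil$.

**Lemma 4.** Let $\theta=(b,t)$ and $\theta'=(b',t)$ lie in a fixed compact set. Suppose that $r\ge1/n$ and $12r\le b-b'\le n^{-1/2}$. Then, for large $n$, every denoiser satisfies
$$R(\hat X^n,\theta)+R(\hat X^n,\theta')\ge c\,r\,P_\theta(r\le M\le10r).$$

**Proof** Let $\mathcal W$ be the set of blocks $z_{-N}^N$ that have an infinite extension with $\theta$-margin in $[r,10r]$. Fix $N<i\le n-N$, and write $z^n=uwv$ with $w=z_{i-N}^{i+N}$.

If $w\in\mathcal W$, Lemma 1 shows that $M_i\in[r/2,11r]$ under $\theta$ and $M_i\le-r$ under $\theta'$. Either decision is wrong for one of the two sources. The $i$th terms of (2) for $\theta$ and $\theta'$ thus sum to at least
$$\frac r2\sum_{u,v}\sum_{w\in\mathcal W}\min\{P_\theta(uwv),P_{\theta'}(uwv)\}.$$
By (1), both probabilities factor up to constants, and $P_{\theta'}(w)\asymp P_\theta(w)$.

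On blocks of length at most $n$, the divergence between the two clean chains is at most $Cn(b-b')^2\le C$. The same bound holds after the channel. The inequality $\sum\min(P,P')\ge\frac12e^{-D(P\|P')}$ now bounds the sums over $u$ and over $v$ below by constants. What remains is $P_\theta(\mathcal W)\ge P_\theta(r\le M\le10r)$. □

**Proof of Theorem 2** Let $\Delta=\|\hat\pi-E_\theta\hat\pi\|$. Hoeffding's inequality for finite Markov chains gives $P_\theta(\Delta>x)\le Ce^{-cnx^2}$. For small $\Delta$ we have $|\hat\theta-\theta|\le C\Delta$. By Lemma 1(b) and the boundedness of margins, the plug-in decision at $i$ can differ from the Bayes decision only if $|M_i|\le C\Delta$. Part (a) follows from Theorem 3(iii).

Taking $r=n^{-1/2}\ln n$ in (2) gives
$$R(\hat X^n_{\rm pl},\theta)\le Cr\sup_iP_\theta(|M_i|\le r)+Ce^{-c\ln^2n}.$$
Theorem 3(ii) then gives the exponent in (b), and its finiteness.

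For the $O(1/n)$ bound, fix $N<i\le n-N$. Let $\tilde M_i$ be the margin computed from the block $Z_{i-N}^{i+N}$. Let $\Delta_i$ be $n^{-1/2}$ plus the value of $\Delta$ after this block is overwritten by zeros. A wrong decision forces $|M_i|,|\tilde M_i|\le C\Delta_i$. By (1), the joint law of $(\tilde M_i,\Delta_i)$ is at most $C$ times the product of its marginals. By Theorem 3(i), the $i$th term of (2) is therefore at most $CE_\theta\Delta_i^2=O(1/n)$. Each of the other $2N$ terms is at most $CE_\theta\Delta=O(n^{-1/2})$. This proves (b).

For the converse, let $\alpha\ge0$ and $\eta>0$. Let $\mathcal S$ be a measurable subset of a compact part of $\Theta$ on which
$$P_\theta(r\le M\le10r)\ge\eta r^{1+2\alpha}\quad\text{for all }r\le\eta.$$
Given $\epsilon_n\to0$, put $\mathcal S_n=\{\theta\in\mathcal S:R(\hat X^n,\theta)\le\epsilon_nn^{-1-\alpha}\}$.

Fix a small $x>0$ and apply Lemma 4 with $r=xn^{-1/2}$. For large $n$, two points of $\mathcal S_n$ with the same $t$ have $b$-coordinates that differ by less than $12xn^{-1/2}$ or by more than $n^{-1/2}$. Hence $\operatorname{Leb}(\mathcal S_n)\le Cx$. As $x$ is arbitrary, $\operatorname{Leb}(\mathcal S_n)\to0$.

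Since $\Theta$ has finite measure, it suffices to cover almost all of the relevant sources by countably many such sets $\mathcal S$. Theorem 3(iv) provides the cover. For (d), take $\alpha=0$. For (c), take $\epsilon_n=n^{-\epsilon/2}$ and rational $\alpha$ with $\mathcal E<\alpha<\mathcal E+\epsilon/2$ on $\mathcal S$. □

## 4 Upper Bounds on Small Margins

**Proof of Theorem 3(i)** Fix $t$, and write $P_b$ for $P_{(b,t)}$. All the zeros $b^*$ lie in one bounded interval. We build a single measure that dominates each $P_b$ near its own ties.

Generate symbols in the order $z_0,z_1,z_{-1},z_2,\dots$, with $z_0$ uniform. Draw each new symbol from its conditional law under $P_{b'}$, where $b'$ is the zero $b^*$ of the block generated so far. Call the resulting law $\tilde P$, and let $\omega$ be the law of $b^*$ under $\tilde P$.

These conditional probabilities are bounded below, and are Lipschitz in $b'$ by Lemma 1(b). For a block $w$ of length $k$, the value of $b'$ used at step $l$ is within $C\gamma^{l/2}$ of $b^*(w)$. Therefore $\tilde P(w)\asymp P_b(w)$ whenever $|b-b^*(w)|\le1/k$.

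Choosing $k\asymp\ln(1/r)$ with $\gamma^{k/2}\le r$, we obtain, for small $r$,
$$P_b(|M|\le r)\le C\,\omega([b-Cr,b+Cr]).$$
A finite measure has a finite derivative at Lebesgue-almost every point, which proves the claim. □

**Proof of Theorem 3(ii)** For a sufficiently large constant $C_0$, put
$$\Sigma_\theta(r)=\sum_a\ \sum_{u,v:\ \lambda(u),\lambda(v)\ge r}P_\theta(u)P_\theta(v)\,1\big(|m_\theta(u,a,v)|\le C_0r\big).$$
Truncating each context to its longest prefix with $\lambda\ge r$ changes the margin by $O(r)$. Hence $\sup_{n,i}P_\theta(|M_i|\le r)\le C\Sigma_\theta(r)$. For the same reason $\Sigma_\theta(r)>0$ whenever $\theta\in\mathcal T$.

Suppose that $\Psi_{\theta_0}(q,s)<0$ with $0\le q\le1$. Then $s>0$, as one sees by taking $Q=P_{\theta_0}$ in (4). By (1) and Lemma 1(a), $\theta_0$ has a neighborhood $U$ such that
$$\sum_w\sup_{\theta\in U}P_\theta(w)^q\lambda(w)^s<\infty.$$
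Use the subadditivity of $x\mapsto x^q$, the bound $1\le(\lambda(u)\lambda(v)/r^2)^s$, and (3). This gives
$$\int_U\Sigma_\theta(r)^q\,d\theta\le Cr^{1-2s}, \tag{7}$$
where $\Sigma^0$ is read as $1(\Sigma>0)$.

If $\Psi_{\theta_0}(0,\frac12)<0$, then (7) applies with $q=0$ and some $s<\frac12$. So $\mathcal T\cap U$ is null. The analytic function $\Psi_\theta(0,\frac12)$ is negative for $t$ near $1$, so its zero set is also null. Thus almost every $\theta\in\mathcal T$ has $\Psi_\theta(0,\frac12)>0$. By (4), this is the first assertion.

Next, for real $\alpha$, (4) and the minimax theorem give
$$\begin{aligned}\min_{0\le q\le1}\Psi_\theta\Big(q,\frac{1-q}2-q\alpha\Big)&=\min_q\max_Q\Big[(1-q)\Big(h-\frac{\chi_\theta}2\Big)+q(\alpha\chi_\theta-D_\theta)\Big]\\&=\max_Q\min\Big\{h-\frac{\chi_\theta}2,\ \alpha\chi_\theta-D_\theta\Big\}.\end{aligned}\tag{8}$$
The last maximum is attained, and it is negative exactly when $\alpha<\mathcal E(\theta)$. In particular $\{\mathcal E>\alpha\}$ is open.

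At each point of this set we may, by continuity, choose $q>0$ that makes the pressure in (8) negative. Then (7) reads $\int_U\Sigma_\theta(r)^qd\theta\le Cr^{q(1+2\alpha)}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\theta\in U$ satisfies
$$\Sigma_\theta(2^{-j})\le j^{2/q}\,2^{-j(1+2\alpha)}\quad\text{for all large }j.$$
Taking rational $\alpha$ and countably many neighborhoods completes the proof. □

**Proof of Theorem 3(iii)** By compactness and left-right symmetry, it suffices to exclude zeros $m_\theta(u,a,y)=0$ with $u$ finite and $y$ infinite, for almost every $\theta\notin\mathcal T$.

If $f_0(\mathcal H)\cup f_1(\mathcal H)=\mathcal H$, then $\xi(u)$ is also the value of $\xi$ at an infinite word. Such a zero would then put $\theta$ in $\mathcal T$.

Otherwise the two images are disjoint. By Lemma 1(a), each $f_w(\mathcal H)$ loses a fixed fraction of its length on passing to $f_{w0}(\mathcal H)\cup f_{w1}(\mathcal H)$. Hence $\sum_{|w|=k}\sup_U\lambda(w)\to0$ for a small neighborhood $U$. A zero at $(u,a,y)$ implies $|m_\theta(u,a,y^k)|\le C\lambda(y^k)$ for every $k$. By (3), for each fixed $(u,a)$ this happens only on a null subset of $U$. □

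## 5 Lower Bounds on Small Margins

Throughout this section, $Q_\theta$ is either $P_\theta$ or one fixed regular process. In both cases $|\nabla_\theta\ln Q_\theta(w)|\le C|w|$. Let $\nu_\theta$ be the law of $\xi(Y)$ when $Y\sim Q_\theta$. For a measure $\nu$ on the line, put
$$V_q(\nu,r)=\sum_{k\in\mathbb Z}\nu\big([kr,(k+1)r)\big)^q.$$

We require two lemmas, proved in Appendices I and II. The first says that each side of the context supplies more than half a dimension.

**Lemma 5.** For almost every $\theta_0$ with $2h(Q_{\theta_0})>\chi_{\theta_0}(Q_{\theta_0})$, there are $q>1$, $\beta>\frac12$ and a compact neighborhood $U$ of $\theta_0$ such that
$$V_q(\nu_\theta,r)\le Cr^{(q-1)\beta}\qquad(\theta\in U,\ 0<r\le1). \tag{9}$$

The second says that the sum of the two sides then has little structure at any one small scale. Fix a smooth probability density $\varphi$ supported in $[1,2]$. Write $\varphi_r(x)=r^{-1}\varphi(x/r)$ and $\psi_r=\varphi_{r/2}-\varphi_r$.

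**Lemma 6.** Assume (9), and let $\theta\in U$. Let $Y,Y'$ be independent, each having the conditional law under $Q_\theta$ of the continuation of some finite word. If $B\ge2$ and $\lambda(u)\asymp\lambda(v)\asymp Br$, then
$$\int\big|E\,\psi_r\big(x+\xi(uY)+\xi(vY')\big)\big|\,dx\le Ce^{-c(\ln B)^{1/3}}.$$

We now turn these into a lower bound at the decision threshold itself. The use of density points is in the spirit of [22].

**Lemma 7.** For almost every $\theta\in\mathcal T$ with $2h(Q_\theta)>\chi_\theta(Q_\theta)$, there is a symbol $a$ such that
$$\liminf_{r\to0}\frac1r\,(Q_\theta\otimes Q_\theta)\{r\le m_\theta(Y,a,Y')\le4r\}>0. \tag{10}$$

**Proof** Fix $t$ and index everything by $b$. Let $\mathcal G$ be the set of $b$ at which (10) holds for some $a$. Let $b_0$ be a point of $\mathcal T$ at which the conclusion of Lemma 5 holds. We show that, for all small $\rho$,
$$\operatorname{Leb}(\mathcal G\cap[b_0-C\rho,b_0+C\rho])\ge c\rho. \tag{11}$$
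By the Lebesgue density theorem, almost every such $b_0$ then lies in $\mathcal G$. The lemma follows by Fubini's theorem.

Take a tie $(y,a,y')$ at $b_0$, and let $u_0,v_0$ be the $\rho$-prefixes of $y,y'$. Put $r_j=\rho2^{-j}$ and
$$F_j(b)=E_{Q_b\otimes Q_b}\,\varphi_{r_j}\big(m_b(u_0Y,a,v_0Y')\big).$$
All the $F_j$ vanish outside $J=[b_0-C\rho,b_0+C\rho]$. We claim that, for large $j$ and uniformly in small $\rho$,
$$\|F_{j+1}-F_j\|_1\le Cj\,e^{-cj^{1/3}}. \tag{12}$$

To prove this, write $r=r_j$ and $B=2^{\epsilon j}$, where $\epsilon\le\frac12$ is a small constant. Split $J$ into $j$ equal intervals. Fix one of them, $J'$, and a point $b_1\in J'$. Let $u,v$ be the $B2^{-j}$-prefixes of $Y,Y'$ at $b_1$. Their lengths are $\asymp j$, with constants independent of $\epsilon$.

For $b\in J'$, the derivative bounds in (1) and Lemma 1(a) give
$$\lambda(u_0u)\asymp\lambda(v_0v)\asymp Br,\qquad Q_b(u)Q_b(v)\asymp Q_{b_1}(u)Q_{b_1}(v).$$
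It therefore suffices to show, for each pair $(u,v)$, that
$$\int_{J'}\big|E_b[\psi_r(m_b)\mid u,v]\big|\,db\le Ce^{-cj^{1/3}}. \tag{13}$$

If the integrand is nonzero at some $b_2\in J'$, it vanishes unless $|b-b_2|\le CBr$. On that range we make two replacements, using $|\psi_r|\le C/r$ and $|\psi_r'|\le C/r^2$.

First, by Lemma 1 there is a constant $\kappa\in[1,C]$ such that, throughout the cylinder,
$$m_b=m_{b_2}+\kappa(b-b_2)+O\big(Br(\gamma^{cj}+Br)\big).$$
Dropping the error changes (13) by at most $CB^2(\gamma^{cj}+Br)$.

Second, we replace the conditional law under $b$ by the one under $b_2$. Truncating both words after $j$ further symbols changes $m_{b_2}$ by $O(Br\gamma^j)$. The two conditional laws of those symbols differ by $O(jBr)$ in total variation. So this replacement changes (13) by at most $CB^2(\gamma^j+jr)$.

For small $\epsilon$, both errors are exponentially small in $j$. The remaining integral is bounded by Lemma 6, after the substitution $x=\kappa(b-b_2)$. This proves (13), and hence (12).

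Consequently $F_j$ converges to some $F\ge0$, in $L^1$ and almost everywhere. Almost every point with $F>0$ belongs to $\mathcal G$. This follows from (1), since every small interval $[r,4r]$ contains some $[r_j,2r_j]$.

It remains to bound $\operatorname{Leb}\{F>0\}$ from below. By Lemma 1(c), $\int\varphi_{r_j}(m_b)\,db\ge c_0>0$ for every pair of continuations. Truncation after $k$ symbols shows that replacing $Q_b$ by $Q_{b_0}$ changes $\int F_j$ by at most $C(4^j\gamma^k+2^jk\rho)$. Hence $\liminf_{\rho\to0}\int F_j\ge c_0$ for each $j$.

By (12), choose $j$ independent of $\rho$ with $\|F-F_j\|_1\le c_0/4$. For small $\rho$,
$$\frac{c_0}4\le\int_{\{F>0\}}F_j\le\frac{C2^j}\rho\operatorname{Leb}\{F>0\}.$$
This is (11). □

**Proof of Theorem 3(iv)** If $2h(P_\theta)>\chi_\theta(P_\theta)$, apply Lemma 7 with $Q_\theta=P_\theta$, and use (1) and reversibility. For the general statement we change measure.

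By part (ii), at almost every $\theta\in\mathcal T$ the constraint defining $\mathcal E(\theta)$ can be met strictly. Mixing a minimizer with a strictly feasible process shows that $\mathcal E(\theta)$ is also the infimum over strictly feasible $Q$.

This infimum may be restricted to a fixed countable family of regular processes. To see this, mix $Q$ with a little of the uniform process, take a Markov approximation of high order, round its transition probabilities to rationals, and apply a binary symmetric channel with a small rational crossover probability. These steps approximate $Q$ both weakly and in entropy rate.

It thus suffices to fix a regular $Q$ and a rational $\alpha>0$, and to prove that $P_\theta(r\le M\le10r)\ge cr^{1+2\alpha}$ for small $r$, at almost every $\theta\in\mathcal T$ in the open set
$$\{\theta:\ 2h(Q)>\chi_\theta(Q),\ D_\theta(Q)<\alpha\chi_\theta(Q)\}.$$
By the ergodic and Shannon–McMillan–Breiman theorems, (1) and Lemma 1(a), each point of this set has a neighborhood $U$ with the following property. For $Q$-almost every $y$ and all large $l$,
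$$P_\theta(y^l)\ge\lambda(y^l)^\alpha Q(y^l)\quad\text{for all }\theta\in U. \tag{14}$$
Let $\Omega_k$ be the set of pairs $(y,y')$ such that (14) fails for one of them at some $l\ge k$. Then $(Q\otimes Q)(\Omega_k)\downarrow0$.

Fix $t$ and $a$. Let $\omega_k$ be the image, under $b^*(y,a,y')$, of $Q\otimes Q$ restricted to $\Omega_k$. The Lebesgue derivatives $\omega_k'$ decrease with $k$, and their integrals tend to zero. So $\omega_k'(b)\to0$ for almost every $b$. Since $|b-b^*|\le|m_\theta|$, for almost every $b$ we have
$$\limsup_{r\to0}\frac1r\,(Q\otimes Q)\big(\Omega_k\cap\{|m_\theta|\le8r\}\big)\le16\,\omega_k'(b).$$

Combine this with Lemma 7. For almost every $\theta\in\mathcal T\cap U$ there are $a$ and $k$ such that the pairs outside $\Omega_k$ with margin in $[2r,8r]$ have $Q\otimes Q$-measure at least $cr$, for all small $r$.

Cover these pairs by the cylinders of their $\eta r$-prefixes $(u,v)$. Distinct cylinders are disjoint. For a small constant $\eta$, the margin lies in $[r,10r]$ on each of them. By (14), $P_\theta(u)P_\theta(v)\ge cr^{2\alpha}Q(u)Q(v)$. Summing and using (1) gives the required bound. □

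## 6 Discussion

The *i.i.d.* sources form the edge $p_0+p_1=1$ of $\Theta$. By continuity and [2, Theorem 15], the worst-case regret over $\Theta$ is $\Omega(n^{-1/2})$. Theorem 2 shows that almost every source is much easier than this. The $1/n$ rate of continuous channels holds almost everywhere on discrete ones, and on the part of $\mathcal T$ where $2h>\chi$ it cannot be improved. There the memory of the source spreads out the posterior, as a continuous channel output would.

The factor $2$ in the threshold counts the two sides of the context. Both sides are essential in Lemma 6, so the converse does not carry over to causal filtering. Formula (8) expresses $\mathcal E$ through the pressure, and so reduces its evaluation to a one-parameter optimization.

The theorem concerns first-order binary sources with positive correlation. Positive correlation supplies Lemma 1(c), and having two states makes the filter one-dimensional. We have not determined the exponent for negative correlation, larger alphabets or higher orders. We have also not identified the $n^{o(1)}$ factor when $\mathcal E>0$.

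## Appendix I: Proof of Lemma 5

We use the following result.

**Theorem 8.** [16, Theorem 1.8] Let $\{\mathbf G_i\}$ be a finite family of at least two matrices in $SL_2(\mathbb R)$. Suppose that:

- the norms of all products of length $k$ grow at least exponentially in $k$, uniformly;
- for some $c>0$ and every $k$, products indexed by distinct words of length $k$ are at least $c^k$ apart in a left-invariant Riemannian metric;
- the attractor in the projective line is not a single point.

Let $\nu$ be the stationary measure for positive probabilities $\pi_i$. For $q>1$, put $\tau(q)=\liminf_{r\to0}\ln V_q(\nu,r)/\ln r$, and let $\tilde\tau(q)$ be the zero of
$$s\mapsto\lim_k\frac1k\ln\sum_{i_1,\dots,i_k}(\pi_{i_1}\cdots\pi_{i_k})^q\,\|\mathbf G_{i_1}\cdots\mathbf G_{i_k}\|^{2s}.$$
Then either $\tau(q)=\min\{\tilde\tau(q),q-1\}$ for all $q>1$, or there are $q_0>1$ and $\alpha_*\in(0,1)$ such that this formula holds for $q<q_0$ and $\tau(q)=\alpha_*q$ for $q\ge q_0$. □

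In the coordinate $e^x$, the map $f_a$ is the Möbius map with matrix
$$\begin{pmatrix}1&t\\t&1\end{pmatrix}\begin{pmatrix}e^{b+K_a}&0\\0&1\end{pmatrix}.$$
Let $\mathbf G_a$ be this matrix scaled to determinant one. The four entries of any product $\mathbf G_w$ are comparable, so $\|\mathbf G_w\|^{-2}\asymp\lambda(w)$. The two maps have distinct fixed points. Thus the first and third hypotheses hold.

**Separation.** We verify the second hypothesis almost everywhere, following [17]. By Lemma 1(b), the functions $\phi(\theta)=\xi(1w)-\xi(0w')$, over all finite and infinite words, form a family of analytic functions that is compact in each $C^j$ norm on compact sets. None vanishes identically, because as $t\to1$,
$$\frac{\phi}{1-t}\to\tanh\frac{b+K_1}2-\tanh\frac{b+K_0}2\ne0.$$

Fix a compact subset of $\Theta$. By compactness, at each of its points each $\phi$ has a derivative of bounded order whose modulus is at least $c$. The van der Corput sublevel estimate then gives $\operatorname{Leb}\{|\phi|\le\epsilon\}\le C\epsilon^c$ on that subset, uniformly in $\phi$.

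Take $\epsilon=e^{-C'k}$ with $C'$ large, sum over the pairs of words of length $k$, and apply the Borel–Cantelli lemma. A common prefix costs at most an exponential factor. So for almost every $\theta$ there is $c>0$ with $|\xi(w)-\xi(w')|\ge c^k$ for all distinct words of each length $k$.

If $\mathbf G_w^{-1}\mathbf G_{w'}$ is within a small distance $\epsilon$ of the identity, then $|\xi(w)-\xi(w')|\le C\epsilon$, since $f_w$ is a contraction. The second hypothesis follows. Fix such a $\theta_0$, and write $Q=Q_{\theta_0}$ and $\nu=\nu_{\theta_0}$.

**The bound at $\theta_0$.** Choose $\frac12<\beta<\beta_1<\min\{1,h(Q)/\chi_{\theta_0}(Q)\}$. Let $\nu^{(\ell)}$ be the law of $\xi(Y)$ when $Y$ consists of independent blocks of length $\ell$, each with law $Q$. Theorem 8 applies to $\nu^{(\ell)}$.

For some $k_0$, the two constant words of length $k_0$ map $\mathcal I$ to disjoint intervals. Given any past, each has conditional probability at least $c$, uniformly in $\ell$. After any prefix with $\lambda\ge Cr$, at least one of these two continuations avoids a given interval of length $r$. Hence that interval has $\nu^{(\ell)}$-measure at most $Cr^{\alpha_0}$, with $\alpha_0\in(0,1)$ independent of $\ell$.

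It follows that $\tau(q)\ge\alpha_0(q-1)$, so $\alpha_*\ge\alpha_0$ in the second alternative of Theorem 8. In either alternative,
$$\tau(q)\ge\min\{\tilde\tau(q),q-1\}\qquad(1<q\le1+\alpha_0). \tag{15}$$

Put $\Xi_k(q)=\sum_{|w|=k}Q(w)^q\lambda(w)^{-(q-1)\beta_1}$. Then $\Xi_{k+l}\le C_1\Xi_k\Xi_l$ for $1<q\le2$. For fixed $x>0$, ergodicity and bounded convergence give
$$\Xi_k(1+x/k)\to e^{-x(h(Q)-\beta_1\chi_{\theta_0}(Q))}.$$
Choosing $x$ and then $k$ large, we find $q\in(1,1+\alpha_0]$ with $C_1\Xi_k(q)<1$. For this $q$, $\Xi_\ell(q)\to0$ as $\ell\to\infty$.

Hence $\tilde\tau(q)\ge(q-1)\beta_1$ for $\nu^{(\ell)}$ when $\ell$ is large. By (15), the same bound holds for $\tau(q)$.

By (1), the $Q$-probability of $k$ consecutive blocks is at most $C^k$ times the product of their probabilities. The value of $\xi$ is determined to within $r$ by $O(1+\ln(1/r)/\ell)$ blocks. So for an interval $I$ of length $r$,
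$$\nu(I)\le Cr^{-C/\ell}\,\nu^{(\ell)}(3I),$$
where $3I$ is the concentric interval three times as long. Letting $\ell\to\infty$ gives $V_q(\nu,r)\le r^{(q-1)\beta_1-o(1)}$.

**Extension to a neighborhood.** As in [23], we have, locally uniformly in $\theta$,
$$V_q(\nu_\theta,r_1r_2)\le C_2\,V_q(\nu_\theta,r_1)\,V_q(\nu_\theta,r_2). \tag{16}$$
To check this, let $I_1$ be a grid interval of length $r_1$. Consider the $r_1$-prefixes $w$ for which $f_w(\mathcal I)$ meets $3I_1$. Their total probability is at most $\nu_\theta(CI_1)$. For a grid interval $I_2$ of length $r_1r_2$ that meets $I_1$, (1) and Jensen's inequality give
$$\nu_\theta(I_2)^q\le C\,\nu_\theta(CI_1)^{q-1}\sum_wQ_\theta(w)\,\nu_\theta(f_w^{-1}I_2)^q.$$
For each $w$, the sets $\mathcal I\cap f_w^{-1}I_2$ are disjoint intervals of length $O(r_2)$. Summing over $I_2$ and then over $I_1$ proves (16).

The measure $\nu_\theta$ depends weakly continuously on $\theta$, and $\beta<\beta_1$. So we can choose one small $r_0$ such that $C_2V_q(\nu_\theta,r_0)\le r_0^{(q-1)\beta}$ for all $\theta$ near $\theta_0$. Iterating (16) proves (9). □

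## Appendix II: Proof of Lemma 6

We first show that the contraction ratio of a long random word is spread out at fine scales.

**Lemma 9.** Let $Y_1,\dots,Y_N$ be independent symbols, each taking both values with probability at least $c$. For a finite word $u$ and $x_0\in\mathcal I$, let $S=\ln f'_{uY^N}(x_0)$. Put $\sigma=e^{-N^{1/3}}$. Then $S$ lies in any given interval of length $\sigma^2$ with probability at most $C\sigma^2$.

**Proof** For any finite word $v$, the map $H=f_v\circ A$ has the form
$$H(y)=\ln\frac{\eta_1e^y+\eta_2}{\eta_3e^y+\eta_4},\qquad\frac{\eta_1}{\eta_2},\frac{\eta_3}{\eta_4}\in[t,1/t],$$
with positive coefficients. Hence, on bounded intervals and uniformly in $v$,
$$-(\ln H')''(y)=\frac{\eta_1\eta_2e^y}{(\eta_1e^y+\eta_2)^2}+\frac{\eta_3\eta_4e^y}{(\eta_3e^y+\eta_4)^2}\asymp1.$$
Now $f_{va}(x)=H(x+b+K_a)$ and $K_0\ne K_1$. So $\Gamma=\ln f_{v1}'-\ln f_{v0}'$ satisfies $|\Gamma'|\asymp1$ on $\mathcal I$.

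Put $S_{aa'}=\ln f'_{vawa'w'}(x_0)$. By the chain rule,
$$|S_{11}-S_{01}-S_{10}+S_{00}|=\big|\Gamma(f_{w1w'}(x_0))-\Gamma(f_{w0w'}(x_0))\big|\asymp\lambda(w). \tag{17}$$

We may assume that $N$ is large. Fix $1\le|\zeta|\le\sigma^{-2}$. Take $\ell=\lfloor\sqrt N\rfloor$ consecutive blocks of length $\ell$ in $Y^N$, and mark two positions in each. The first mark is the first position of the block. Starting just after it, read the shortest word $w$ with $\lambda(w)\le c_1/|\zeta|$, and mark the next position. Here $c_1$ is a small constant. Since $|w|=O(N^{1/3})$, both marks lie in the first half of the block.

Condition on the marked positions and on all unmarked symbols. The marked symbols remain independent with their original laws, because they played no part in choosing the positions.

By (17), the mixed difference of $S$ in two marks from different blocks is $O(\gamma^{\ell/2})$. So, up to an error $O(\ell^2\gamma^{\ell/2})$, $S$ is a constant plus a sum of $\ell$ independent terms. The term for a block is the value of $S$ when the marked symbols of all other blocks are set to $0$.

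Again by (17), the mixed difference of each term, multiplied by $|\zeta|$, has modulus in $[c,1]$. Its four phases therefore cannot all be close modulo $2\pi$. Its characteristic function at $\zeta$ thus has modulus at most $1-c$. Hence
$$|Ee^{i\zeta S}|\le(1-c)^\ell+C\sigma^{-2}\ell^2\gamma^{\ell/2}\le C\sigma^2.$$
Esseen's concentration inequality [24] bounds the probability in question by $C\sigma^2\int_{|\zeta|\le\sigma^{-2}}|Ee^{i\zeta S}|\,d\zeta$. This is $O(\sigma^2)$. □

**Proof of Lemma 6** We may assume that $B$ is large. Choose $N\asymp\ln B$ so that every word of length at most $2N$ has $\lambda\ge B^{-1/2}$. Put $\sigma=e^{-N^{1/3}}$. Let $T$ be the first $k$ with $\lambda(uY^k)\le r/\sigma$, and define $T'$ in the same way for $vY'$. Then $2N<T,T'\le CN$.

Write
$$g_w(x)=\frac{f_w(x)-f_w(0)}{\lambda(w)},\qquad S_k=\ln\frac{\sigma\lambda(uY^k)}r.$$
By Lemma 1(a), $g_w'\asymp1$ on $\mathcal I$, and $g_{uY^k}=g_{Y_{N+1}^k}+O(\gamma^N)$ for $k\ge2N$. Also $S_T\in[-C,0]$.

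Condition on the observed and hidden symbols up to times $T$ and $T'$. The law of each remaining tail depends only on the hidden symbols, and is at most $CQ_\theta$.

Let $\mu_k$ be the law of $g_{Y_{N+1}^k}(\xi(Y_{k+1}^\infty))$, given the observed and hidden symbols up to time $k$. Let $\mu'$ be the conditional law of $(\sigma/r)\big(\xi(vY')-f_{vY'^{T'}}(0)\big)$. By (9), these measures have bounded support and satisfy
$$V_q(\cdot,\sigma)\le C\sigma^{(q-1)\beta}. \tag{18}$$

Define
$$\Phi_k(s)=\int\Big|\iint\psi_\sigma(x+e^sx_1+x_2)\,d\mu_k(x_1)\,d\mu'(x_2)\Big|\,dx.$$
Apply the triangle inequality to the conditioning, and rescale by $r/\sigma$. The integral in Lemma 6 is then at most
$$\frac{C\gamma^N}\sigma+\sum_{2N<k\le CN}E\big[1(S_k\in[-C,0])\,\Phi_k(S_k)\big]. \tag{19}$$

Fix $k$. Condition only on the primed variables, the hidden symbols of $Y$ up to time $k$, and $Y_{N+1}^k$. This determines the function $\Phi_k$, and leaves $Y_1,\dots,Y_N$ independent. Up to an additive constant, $S_k=\ln f'_{uY^N}(x_0)$ with $x_0=f_{Y_{N+1}^k}(0)$. So Lemma 9 applies. Since $\Phi_k$ is $C/\sigma$-Lipschitz on bounded intervals, the conditional expectation of the $k$th term is at most
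$$C\sigma+C\int_{-C}^C\Phi_k(s)\,ds.$$

We bound this average by Kaufman's method. Fix $\beta'\in(\frac12,\beta)$. Delete from $\mu_k$ and $\mu'$ the grid intervals of length $\sigma$ whose mass exceeds $\sigma^{\beta'}$. By (18), this changes $\Phi_k$ by at most $C\sigma^{(q-1)(\beta-\beta')}$.

Each of the two remaining measures $\mu$ satisfies, for $W\ge1/\sigma$,
$$\int_{|\zeta|\le W}|\hat\mu(\zeta)|^2d\zeta\le CW\iint e^{-W^2(x-y)^2/4}\,d\mu(x)\,d\mu(y)\le CW\sigma^{\beta'}. \tag{20}$$
In particular,
$$\int_{-C}^C|\hat\mu_k(e^s\zeta)|^2\,ds\le C\sigma^{\beta'}\Big(1+\frac1{\sigma|\zeta|}\Big).$$
The function $\hat\psi_1$ vanishes at $0$ and decays rapidly. For the remaining measures, the Cauchy–Schwarz inequality and Plancherel's theorem therefore give
$$\Big(\int_{-C}^C\Phi_k(s)\,ds\Big)^2\le C\sigma^{\beta'}\int\frac{|\hat\mu'(\zeta)|^2}{(1+\sigma|\zeta|)^2}\,d\zeta\le C\sigma^{2\beta'-1}.$$
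The last step applies (20) on dyadic ranges of $\zeta$.

Since $2\beta'>1$, the expression (19) is at most $CN\sigma^c$. This is at most $Ce^{-c(\ln B)^{1/3}}$. □

## Appendix III: Proof of (6)

Let $K=\ln\frac{1-\delta}\delta$. For stationary $Q$, define $x$ by
$$h(Q)+D_\theta(Q)=xK-\ln(1-\delta).$$
Below, $o(1)$ refers to $\theta\to0$ and is uniform in $Q$. By (5), $\chi_\theta(Q)=(1-2x)K+o(1)$. In particular $x\le\frac12+o(1)$.

For fixed $q\in(0,1]$, apply the subadditivity of the $q$th power to the sum over clean sequences that defines $P_\theta(w)$. This gives $\Psi_\theta(q,0)\le\ln(\delta^q+(1-\delta)^q)+o(1)$. By (4),
$$h(Q)\le qxK+\ln(1+e^{-qK})+o(1).$$
Optimizing over a fine finite set of values of $q$ yields
$$h(Q)\le h_2(\max\{x,\delta\})+o(1). \tag{21}$$

For $\delta<\delta_c$ we have $\delta'>\delta$. So the constraint $2h(Q)\ge\chi_\theta(Q)$ forces $x\ge\delta'-o(1)$. It follows that $D_\theta(Q)\ge d_2(\delta'\|\delta)-o(1)$ and $\chi_\theta(Q)\le2h_2(\delta')+o(1)$. This proves the lower bound in (6).

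For the upper bound, let $Q$ be Bernoulli with parameter $y\in(\delta',\frac12)$. Keeping only the all-zero clean sequence in $P_\theta(w)$ gives $x\le y+o(1)$, while (21) gives $x\ge y-o(1)$. Hence $Q$ is feasible for small $\theta$, and
$$\frac{D_\theta(Q)}{\chi_\theta(Q)}\to\frac{d_2(y\|\delta)}{(1-2y)K}.$$
Letting $y\downarrow\delta'$ completes the proof. □
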